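# On the existence of shadow prices in continuous markets with several stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shadow price is a frictionless price process inside the bid-ask spread that gives an investor the same maximal utility as trading with proportional transaction costs. Kallsen and Muhle-Karbe constructed one for logarithmic utility of consumption and a single Black–Scholes stock.

We prove that shadow prices exist for any finite number of stocks with continuous prices, provided that unwinding a position never yields an arbitrage with nonnegative gains. Borrowing and short sales are allowed. The investor needs a strictly solvent endowment, infinite marginal utility at zero and a finite value function of sublinear growth. The result covers continuous semimartingales with a local martingale deflator and nondegenerate multivariate fractional Black–Scholes models. Two-way crossing, which suffices for one stock, does not suffice for two. For one stock and investors who consume in every time interval, we replace it by a weaker condition. This condition is necessary and sufficient for all such investors to have shadow prices in all markets obtained by starting and stopping the price at stopping times.

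## 1. Introduction

How should an investor trade and consume if every transaction costs a fixed fraction of its value? For one stock following a geometric Brownian motion, Davis and Norman [10] and Shreve and Soner [19] answered this question by stochastic control. A second approach goes back to Cvitanić and Karatzas [6] and Loewenstein [17]. It looks for a *shadow price*, that is, a frictionless price within the spread which offers the investor no advantage over the original market. Once such a process is available, the theory of frictionless markets applies.

Kallsen and Muhle-Karbe [15] carried out this program for logarithmic utility from consumption over an infinite horizon. Their main result, Theorem 4.6, provides an optimal policy and a shadow price for one Black–Scholes stock with $0<\mu<\sigma^2$. Choi, Sîrbu and Žitković [5] and Herczegh and Prokaj [13] extended it to power utility, in [5] for all parameters with finite value. Recently, Jeon, Kim and Oh [14] obtained a shadow price for two correlated Black–Scholes stocks, assuming that the normalized optimal holdings in all three accounts stay away from zero.

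Outside such models, existence is delicate. Benedetti, Campi, Kallsen and Muhle-Karbe [4] proved it for several assets when short positions are prohibited. Without this constraint it can fail in discrete time [4, 7]. For one continuous stock and utility from terminal wealth, Czichowsky, Schachermayer and Yang [9] proved existence if there is no unbounded profit with bounded risk. Czichowsky, Peyre, Schachermayer and Yang [8] weakened this to Bender's *two-way crossing* condition [3], which holds for fractional Brownian motion by a theorem of Peyre [18]. To our knowledge, [8] and [14] are the strongest existence results for continuous prices, utility on the positive half-line and unconstrained positions.

The present paper makes three contributions.

1. We prove existence for any number of continuous stocks under a condition called *no unwinding arbitrage* (Theorem 4.6). No Markov or semimartingale property is needed. Utility may be random and time dependent, subject to infinite marginal utility at zero and the growth condition (4.1), and the endowment must be strictly solvent.

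2. We verify the condition for continuous semimartingales with a local martingale deflator, and for fractional Black–Scholes models with arbitrary Hurst indices and nondegenerate correlation. In particular, the investor of [15] has a shadow price in every nondegenerate classical or fractional Black–Scholes model, whatever the dimension, drifts, spreads and impatience rate (Corollary 5.3).

3. We show that two-way crossing is not sufficient for two stocks (Proposition 6.2) and not necessary for one. For one stock, consider all investors who consume in every time interval, in all markets obtained by starting and stopping the price. They all have shadow prices if and only if the price returns to its current level immediately after every finite stopping time (Theorem 6.1).

We take from [9] the idea that existence hinges on strict positivity of the optimal liquidation value. In contrast to [15], our construction is not explicit. For several stocks, we prove necessity of our condition only in the restricted sense of Remark 6.3.

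Section 2 describes the model and Section 3 motivates our conditions. The shadow price is constructed in Section 4. Section 5 treats concrete models, and Section 6 contains the converse results.

## 2. The Merton problem with several stocks and transaction costs

Let $(\Omega,\mathscr F,(\mathscr F_t)_{t\ge0},P)$ satisfy the usual conditions. There is a bank account with value $1$. The prices $S=(S^1,\dots,S^d)$ of the stocks are adapted, continuous and strictly positive, and $\log S_0$ is bounded. Bid and ask prices are
$$\underline S^i:=(1-\underline\lambda_i)S^i,\qquad \overline S^i:=(1+\overline\lambda_i)S^i,$$
where $\underline\lambda_i\in[0,1)$, $\overline\lambda_i\ge0$ and $\underline\lambda_i+\overline\lambda_i>0$.

Consumption is measured against a *clock* $K$. This is a deterministic, locally finite measure on $[0,\infty)$ with unbounded support. We set $m:=P\otimes K$ on the optional $\sigma$-field. Integrals with respect to $K$ and to increasing processes include time $0$. The unit vectors of $\mathbb R^{d+1}$ are $e_0,\dots,e_d$.

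**Definition 2.1.** A *trading strategy* is an adapted càdlàg process $\varphi=(\varphi^0,\dots,\varphi^d)$ of finite variation, together with an initial value $\varphi_{0-}$. A *consumption rate* is an optional process $c\ge0$ with $C_t:=\int_{[0,t]}c\,dK<\infty$. The pair $(\varphi,c)$ is *self-financing* if there are increasing adapted càdlàg $\mathbb R^d$-valued processes $\varphi^\uparrow,\varphi^\downarrow$, null at $0-$, such that
$$d\varphi^i=d\varphi^{\uparrow,i}-d\varphi^{\downarrow,i}\quad(i\ge1),\qquad d\varphi^0\le\underline S\cdot d\varphi^\downarrow-\overline S\cdot d\varphi^\uparrow-c\,dK.\tag{2.1}$$

The liquidation values of a position $x\in\mathbb R^{d+1}$ and of a strategy are
$$L_t(x):=x^0+\sum_{i=1}^d\big((x^i)^+\underline S^i_t-(x^i)^-\overline S^i_t\big),\qquad V_t(\varphi):=L_t(\varphi_t).$$
We shall use the following elementary facts. The function $L_t$ is positively homogeneous and superadditive. Self-financing pairs form a convex cone and satisfy $V_{t-}=L_t(\varphi_{t-})\ge V_t$. If $\sigma$ is a stopping time and $\xi$ is $\mathscr F_\sigma$-measurable with $L_\sigma(\xi)\ge0$, then subtracting $\xi1_{[\sigma,\infty)}$ from a strategy preserves (2.1).

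The *endowment* $\eta$ is a bounded $\mathscr F_0$-measurable position which is *strictly solvent*: $L_0(\eta)\ge x_0$ for a constant $x_0>0$. The *utility* $U_t(\omega,x)$ is optional for each $x>0$. As a function of $x$, it is increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$. We set $U(0):=U(0+)$ and
$$J(c):=\int U(c)\,dm,$$
with $J(c):=-\infty$ if the negative part is not integrable.

**Definition 2.2.** A self-financing pair $(\varphi,c)$ is *admissible* if $\varphi_{0-}=\eta$ and $V(\varphi)\ge0$. The set of consumption rates of admissible pairs is denoted by $\mathscr C$. An admissible pair is *optimal* if $c$ maximizes $J$ over $\mathscr C$. The *value function* is $u(a):=\sup_{c\in\mathscr C}J(ac)$, $a>0$.

**Remark 2.3.** The criterion of [15] is
$$K(dt)=dt,\qquad U_t(x)=e^{-\delta t}\log x,\qquad\delta>0.\tag{2.2}$$
Utility from terminal wealth at a date $T$ is included as well. Stop $S$ at $T$, let $U$ depend on $x$ only and take $K(dt)=e^{T-t}1_{\{t>T\}}dt$. By Jensen's inequality it is then best to consume at the constant rate $V_T$.

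## 3. Heuristic derivation of the conditions

Let $\widetilde S$ be a semimartingale with $\underline S\le\widetilde S\le\overline S$. A predictable $\widetilde S$-integrable process $\vartheta$ and a consumption rate $\kappa$ are *admissible for* $\widetilde S$ if their wealth
$$X:=\eta^0+\sum_{i=1}^d\eta^i\widetilde S^i_0+\int_0^\cdot\vartheta\,d\widetilde S-\int_{[0,\cdot]}\kappa\,dK$$
is nonnegative.

**Definition 3.1.** $\widetilde S$ is a *shadow price process* if the supremum of $J(\kappa)$ over these pairs equals $u(1)$.

This supremum is never smaller than $u(1)$. Indeed, let $(\varphi,c)$ be admissible and set $\widetilde V:=\varphi^0+\sum_i\varphi^i\widetilde S^i\ge V(\varphi)$. By integration by parts and (2.1), the wealth of $((\varphi^1_-,\dots,\varphi^d_-),c)$ is
$$X=\widetilde V+A,\qquad A_{0-}=0,\qquad dA\ge(\overline S-\widetilde S)\cdot d\varphi^\uparrow+(\widetilde S-\underline S)\cdot d\varphi^\downarrow\ge0.\tag{3.1}$$

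The following reasoning serves only as motivation. Let $Z^i_t$ be the marginal utility of an extra unit of asset $i$ received at time $t$. As in [4, 17], the natural candidate is $\widetilde S^i=Z^i/Z^0$. If the solvency constraint is slack, the investor can borrow against a small gift, so its delivery date is irrelevant. This makes $Z$ a local martingale, which is what verification requires.

We must therefore keep the optimal liquidation value away from zero. An investor with zero liquidation value still needs to consume. Over a short period, new round trips lose the spread, so the only source of funds is the position already held. This suggests a condition on strategies that only reduce a position.

Call an adapted càdlàg $\mathbb R^d$-valued process $\vartheta$ an *unwinding strategy* if it vanishes before some bounded stopping time $\tau$ and if, from $\tau$ on, each path of each component is either nonnegative and decreasing or nonpositive and increasing. Monotonicity is always meant in the weak sense. The frictionless gains $\int_\tau^t\vartheta\,dS$ are defined pathwise by
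$$G_t(\vartheta):=\vartheta_t\cdot(S_t-S_\tau)-\int_{(\tau,t]}(S_s-S_\tau)\cdot d\vartheta_s,\qquad t\ge\tau.\tag{3.2}$$

**Definition 3.2.** We consider three conditions on $S$.

- **(NUA)** *No unwinding arbitrage:* every unwinding strategy with $G(\vartheta)\ge0$ has $G(\vartheta)=0$.
- **(TWC)** *Two-way crossing* [3]: for every finite stopping time $\tau$ and $\mathscr F_\tau$-measurable $h\in\mathbb R^d$, we have $\tau_h=\tau_{-h}$ a.s., where $\tau_h:=\inf\{t>\tau:h\cdot(S_t-S_\tau)>0\}$.
- **(IR)** *Immediate return*, for $d=1$: $\inf\{t>\tau:S_t=S_\tau\}=\tau$ a.s. for every finite stopping time $\tau$.

**Remark 3.3.** None of these conditions involves the costs or the investor. Applying (NUA) to $h1_{[\tau,\tau_{-h})}$ for bounded $\tau$, and then exchanging $h$ and $-h$, shows that (NUA) implies (TWC). For $d=1$, (TWC) implies (IR) by continuity. The converse fails: if $W$ is a Brownian motion, $S=e^{|W|}$ satisfies (IR) by the strong Markov property, but violates (TWC) at time $0$.

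## 4. Construction of the shadow price

We first find an optimal pair. We then show that its liquidation value stays positive, and finally obtain $Z$ from the Hahn–Banach theorem.

**Standing assumption.**
$$u(a)\in\mathbb R\ \text{ for all }a>0,\qquad\lim_{a\to\infty}u(a)/a=0.\tag{4.1}$$

A triple $(\eta,K,U)$ as in Section 2 that satisfies (4.1) is called an *investor*. For (2.2) and for power utility, scaling shows that (4.1) just means that $u(1)$ is finite.

Let $\widehat S:=(\underline S+\overline S)/2$. Fix $\gamma\in(0,1)$ so small that
$$\underline S^i_t\le(1-\gamma)\widehat S^i_s\quad\text{and}\quad\overline S^i_t\ge(1+\gamma)\widehat S^i_s\qquad\text{whenever }|\log(S^i_t/S^i_s)|\le\gamma.\tag{4.2}$$
For a stopping time $\tau$, let $\tau^+:=\inf\{t>\tau:\max_i|\log(S^i_t/S^i_\tau)|\ge\gamma\}$. Put $\tau_0:=0$, $\tau_{k+1}:=\tau_k^+$ and $N_t:=\max\{k:\tau_k\le t\}$. By continuity, $\tau_k\uparrow\infty$. Bounding wealth by the number of price moves is an idea used in [8].

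**Lemma 4.1.** *There is a constant $b$ such that $C_t\le3^{N_t}b$ for every admissible pair. On $[0,\tau_n]$, the processes $\log S,\varphi,\varphi^\uparrow,\varphi^\downarrow,C$ are bounded by a constant that does not depend on the pair. If $\tau$ is a stopping time, then $C$ is constant from $\tau$ on, on the event $\{\tau<\infty,\varphi_\tau=0\}$.*

*Proof.* Let $p:=\widehat S_{\tau_k}$ and $v:=\varphi^0+\sum_ip^i\varphi^i$. On $[\tau_k,\tau_{k+1}]$, (2.1), (4.2) and $V\ge0$ give
$$dv+dC+\gamma\,p\cdot(d\varphi^\uparrow+d\varphi^\downarrow)\le0,\qquad v\ge\gamma\sum_ip^i|\varphi^i|.$$
On this interval, $b_k:=v_{\tau_k-}$ therefore bounds $v$, the amount consumed, and $\gamma p^i$ times both the position and the traded volume in stock $i$. Passing to $\widehat S_{\tau_{k+1}}$ changes $p^i$ by at most $2\gamma p^i$, so $b_{k+1}\le3b_k$. Since $b_0$ is bounded and does not depend on the pair, summation gives the first two claims. For the last one, restart the argument after the trades at $\tau$, with $b_0=0$. ∎

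The next proof uses a compactness argument familiar from [12] and adapts the uniform integrability argument of [16].

**Proposition 4.2.** *An optimal pair $(\varphi,c)$ exists. The rate $c$ is unique and strictly positive $m$-a.e. With $Y:=U'(c)$,*
$$\int Y\kappa\,dm\le y:=\int Yc\,dm<\infty\qquad\text{for all }\kappa\in\mathscr C.\tag{4.3}$$

*Proof.* **Step 1.** Let $(\varphi^n,c^n)$ be a maximizing sequence with $J(c^n)$ finite. Every sequence of nonnegative measurable functions on a $\sigma$-finite space has forward convex combinations converging a.e. in $[0,\infty]$ ([11], Lemma A1.1). Apply this on the disjoint union of $\Omega\times[0,\infty)$ and countably many copies of $\Omega$. By concavity of $J$, we may thus assume that $c^n\to c$ $m$-a.e. and that $\varphi^{n,\uparrow}_q,\varphi^{n,\downarrow}_q$ converge a.s. for all rational $q$. The limits are finite by Lemma 4.1 and Fatou's lemma.

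Set $\varphi^\uparrow_t:=\inf_{q>t}\lim_n\varphi^{n,\uparrow}_q$, define $\varphi^\downarrow$ likewise, and define $\varphi$ by $\varphi_{0-}=\eta$ and equality in (2.1). If $t>0$ is a continuity point of $\varphi^\uparrow$ and $\varphi^\downarrow$, the corresponding measures converge weakly on $[0,t]$. Continuity of $S$ and Fatou's lemma give $V_t(\varphi)\ge\limsup_nV_t(\varphi^n)\ge0$. By right continuity, $(\varphi,c)$ is admissible.

**Step 2.** Fix $\bar c\in\mathscr C$ with $J(\bar c)$ finite. The functions $f_n:=(U(c^n)-U(\bar c))^+$ converge a.e. to $f:=(U(c)-U(\bar c))^+$, and their integrals are at most $u(2)-J(\bar c)$. Suppose that $\int f_n\,dm\to\int f\,dm+\alpha$ along a subsequence, with $\alpha>0$. For integrable $g\ge0$, dominated convergence gives
$$\int g\vee f_n\,dm=\int(g+f_n-g\wedge f_n)\,dm\to\int g\vee f\,dm+\alpha.$$
Inductively, we find $n_1,n_2,\dots$ such that
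$$\frac{k\alpha}2\le\int\max_{j\le k}f_{n_j}\,dm\le J\Big(\bar c+\sum_{j\le k}c^{n_j}\Big)-J(\bar c)\le u(k+1)-J(\bar c)$$
for all $k$. This contradicts (4.1). Hence $\limsup_n\int f_n\,dm\le\int f\,dm$. Fatou's lemma for the negative parts now gives $J(c)\ge u(1)$. Uniqueness follows from strict concavity.

**Step 3.** Let $\kappa'\in\mathscr C$ with $J(\kappa')$ finite. The quotients $(U(c+\varepsilon(\kappa'-c))-U(c))/\varepsilon$ increase as $\varepsilon\downarrow0$, dominate $U(\kappa')-U(c)$ and have nonpositive integrals. Their limit $Y(\kappa'-c)$ is therefore integrable, with nonpositive integral.

By (4.1), for $a\in(0,1)$ there is $\kappa_a\in a\mathscr C$ with $J(\kappa_a)$ finite. We can thus take $\kappa'=\kappa_a+(1-a)\kappa$ for any $\kappa\in\mathscr C$. Liquidating $\eta$ and consuming the proceeds slowly yields a strictly positive $\kappa$, so $U'(0+)=\infty$ forces $c>0$ a.e. Subtracting the case $\kappa=0$ shows that $Y\kappa$ is integrable for each $\kappa\in\mathscr C$. In particular $y<\infty$, and $(1-a)\int Y\kappa\,dm\le y$. Let $a\downarrow0$. ∎

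Since $K$ has unbounded support, optimal consumption never stops:
$$C_t<C_\infty\quad\text{for all }t,\ \text{a.s.}\tag{4.4}$$

We next compare an admissible pair with an unwinding strategy. Given a stopping time $\tau$, define for $t\ge\tau$
$$\vartheta^i_t:=\begin{cases}(1-\underline\lambda_i)\big(\varphi^i_\tau-(\varphi^{\downarrow,i}_t-\varphi^{\downarrow,i}_\tau)\big)^+&\text{if }\varphi^i_\tau\ge0,\\-(1+\overline\lambda_i)\big(|\varphi^i_\tau|-(\varphi^{\uparrow,i}_t-\varphi^{\uparrow,i}_\tau)\big)^+&\text{if }\varphi^i_\tau<0.\end{cases}$$

**Lemma 4.3.** *Every admissible pair satisfies*
$$V_t+C_t-C_\tau\le V_\tau+G_t(\vartheta),\qquad\tau\le t\le\tau^+.\tag{4.5}$$
*If (NUA) holds and $V_\tau=0$ on $\{\tau<\infty\}$, then $C$ is constant from $\tau$ on.*

*Proof.* Add a liquidation at $t$ to the trades made in $(\tau,t]$. Then $V_t+C_t-C_\tau$ is at most $\varphi^0_\tau$ plus the net proceeds of all these trades.

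Suppose $\varphi^i_\tau\ge0$. The first $\varphi^i_\tau$ shares sold bring in $\varphi^i_\tau\underline S^i_\tau$ plus the $i$th summand of (3.2). The remaining sales equal the purchases in number. By (4.2) these sales take place below $\widehat S^i_\tau$ and the purchases above it, so their net proceeds are nonpositive. For $\varphi^i_\tau<0$, exchange sales and purchases. Summation over $i$ gives (4.5).

Now let $V_\tau=0$ on $\{\tau<\infty\}$. For each $n$, the unwinding strategy $1_{\{\tau\le n\}}1_{[\tau,\tau^+)}\vartheta$ has gains $1_{\{\tau\le n\}}G_{t\wedge\tau^+}(\vartheta)\ge0$. They vanish by (NUA). Thus $V=0$ and $C$ is constant on $[\tau,\tau^+]$. Repeat the argument at $\tau^+,(\tau^+)^+,\dots$, a sequence which tends to infinity. ∎

For one stock, optimality gives more information. For terminal wealth, [8] uses the dual optimizer to show that a position with zero liquidation value is not reduced at once. We give a primal argument.

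**Lemma 4.4.** *Let $d=1$, let $(\varphi,c)$ be optimal, and let $\tau$ be a stopping time with $V_\tau=0$ on $\{\tau<\infty\}$. Almost surely on this event, $\vartheta_\tau\ne0$ and*
$$\vartheta_\tau(S_t-S_\tau)\ge C_t-C_\tau\quad\text{for all }t\text{ in a right neighborhood of }\tau.\tag{4.6}$$

*Proof.* If $\varphi^1_\tau=0$, then $\varphi_\tau=0$, which is excluded by Lemma 4.1 and (4.4). By (4.5), it remains to show that $\vartheta$ is constant on a right neighborhood of $\tau$. We treat $\varphi^1_\tau>0$. For a short position, replace sales by purchases and bid by ask prices.

Let $D_t:=\varphi^\downarrow_t-\varphi^\downarrow_\tau$. Suppose that, for some $k\ge1$, the event
$$B:=\{\tau<\infty,\ S_\tau\le k,\ 1/k\le\varphi^1_\tau\le k,\ D_t>0\text{ for all }t>\tau\}\in\mathscr F_\tau$$
has positive probability. For $\varepsilon>0$ and $0<\beta<1/(2k)$, set
$$\sigma:=\inf\{t>\tau:D_t\ge\varepsilon\},\qquad\rho:=\inf\{t>\tau:|\varphi_t-\varphi_\tau|+|\underline S_t-\underline S_\tau|\ge\beta\}.$$
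On $B$ we modify the strategy by withholding the first $\varepsilon$ shares sold after $\tau$. Up to $\sigma\wedge\rho$, this adds the position
$$\Delta_t:=\Big(-\int_{(\tau,t]}\underline S\,d(D\wedge\varepsilon),\ D_t\wedge\varepsilon\Big),\qquad\text{which satisfies }L_t(\Delta_t)\ge-2\beta\varepsilon.$$

If $\rho\le\sigma$, liquidate $\Delta_\rho$ at $\rho$, keep the balance in the bank and continue with $(\varphi,c)$.

If $\sigma<\rho$, put $\theta:=\varepsilon/\varphi^1_\sigma\ge\varepsilon/(2k)$. Then $\Delta_\sigma=\theta\varphi_\sigma+re_0$ for a cash amount $r$. Because $\varphi^0_\tau+\underline S_\tau\varphi^1_\tau=0$ and $\varphi^1_\sigma\ge1/(2k)$, we have
$$|r|\le\beta\varepsilon+\varepsilon\frac{|\varphi^0_\sigma+\underline S_\tau\varphi^1_\sigma|}{\varphi^1_\sigma}\le M\beta\varepsilon,\qquad M:=2+2k(1+k).$$
After $\sigma$, hold $(1+\theta)\varphi+re_0$ and consume $(1+\theta)c$.

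The resulting pair $(\psi,\kappa)$ is self-financing, with $V(\psi)\ge-M\beta\varepsilon$. Additional initial cash $M\beta\varepsilon$ makes it solvent, and this cash can be raised by liquidating $(M\beta\varepsilon/x_0)\eta$. Hence $\kappa\in(1+M\beta\varepsilon/x_0)\mathscr C$, and (4.3) gives
$$\frac1{2k}E\Big(1_{B\cap\{\sigma<\rho\}}\int_{(\sigma,\infty)}Yc\,dK\Big)\le\frac{M\beta y}{x_0}.$$
On $B$ we have $\rho>\tau$, and $\sigma\downarrow\tau$ as $\varepsilon\downarrow0$. Letting first $\varepsilon$ and then $\beta$ tend to $0$ yields $E(1_B\int_{(\tau,\infty)}Yc\,dK)=0$. This contradicts (4.4). ∎

We now construct the marginal utilities $Z$, for arbitrary $d$.

**Lemma 4.5.** *Let $(\varphi,c)$ be optimal and suppose that, a.s., $V_t(\varphi)>0$ for all $t$. Then there is a local martingale $Z=(Z^0,\dots,Z^d)$ with $Z^0,Z^0_->0$ such that*
$$Z^0\underline S^i\le Z^i\le Z^0\overline S^i,\qquad Z^0=Y\ \ m\text{-a.e.},\qquad E(Z_0\cdot\eta)=y.$$

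*Proof.* Set $\rho_0:=0$ and $\rho_n:=n\wedge\tau_n\wedge\inf\{t:V_t<x_0/n\}$ for $n\ge1$. Since $V_-\ge V>0$, the paths of $V$ are bounded away from $0$ on compacts. Thus $\rho_n\uparrow\infty$. Moreover,
$$V\ge x_0/n\ \text{ on }[0,\rho_n),\qquad L_{\rho_n}(\varphi_{\rho_n-})\ge x_0/n.\tag{4.7}$$

**Step 1.** Let $\mathscr G$ be the vector space of bounded adapted càdlàg $\mathbb R^{d+1}$-valued processes that are constant from some $\rho_n$ on. We think of them as cumulative gifts. For $\zeta\in\mathscr G$, let
$$\Phi(\zeta):=\sup\Big\{\int Y\kappa\,dm-y:\ (\psi,\kappa)\text{ self-financing},\ \psi_{0-}=\eta,\ L(\psi+\zeta)\ge0\Big\}.$$
The hypograph of $\Phi$ is convex, and $\Phi(0)=0$ by (4.3). If $\zeta$ is constant from $\rho_n$ on, then $\Phi(\varepsilon\zeta)>-\infty$ for small $|\varepsilon|$: liquidate $\eta$ at time $0$ and $\varepsilon\zeta_{\rho_n}$ at time $\rho_n$.

It follows that $\Phi<\infty$, and that the directional derivative of $\Phi$ at $0$ is finite, superlinear and dominates $\Phi$. The Hahn–Banach theorem provides a linear functional $\ell\ge\Phi$ on $\mathscr G$. In particular,
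$$\Phi(\varepsilon\zeta)\ge\varepsilon r\ \text{ for all small }|\varepsilon|\quad\Longrightarrow\quad\ell(\zeta)=r.\tag{4.8}$$

**Step 2.** Suppose $\zeta$ vanishes on $[\rho_n,\infty)$. By (4.7) and the boundedness of $S$ on $[0,\rho_n]$, the pair $(\varphi,c)$ is feasible for $\Phi(\varepsilon\zeta)$ if $|\varepsilon|$ is small. So $\ell(\zeta)=0$ by (4.8). Consequently, $\ell(\zeta)=\Lambda(\zeta_\infty)$ for a linear functional $\Lambda$ on $\bigcup_nL^\infty(\mathscr F_{\rho_n};\mathbb R^{d+1})$.

Let $\sigma\le\rho_n$ be a stopping time and let $\xi$ be bounded and $\mathscr F_\sigma$-measurable. Then
$$L_\sigma(\xi)\ge0\quad\Longrightarrow\quad\Lambda(\xi)\ge0,\tag{4.9}$$
because $(\varphi-\zeta,c)$ is feasible for $\Phi(\zeta)$ when $\zeta=\xi1_{[\sigma,\infty)}$.

**Step 3.** Let $n\ge0$, $B\in\mathscr F_{\rho_n}$ and $\zeta:=1_B\varphi_{\rho_n-}1_{[\rho_n,\infty)}$. This process belongs to $\mathscr G$ by Lemma 4.1. For $|\varepsilon|<1$, multiply all increments of $\varphi$ and the rate $c$ by $F:=1+\varepsilon1_B1_{[\rho_n,\infty)}$. The resulting self-financing strategy $\psi$ satisfies $\psi+\varepsilon\zeta=F\varphi$, which is solvent. By (4.8),
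$$\Lambda(1_B\varphi_{\rho_n-})=E\Big(1_B\int_{[\rho_n,\infty)}Yc\,dK\Big).\tag{4.10}$$
For $n=0$, this gives $\Lambda(\eta)=y$.

For $n\ge1$, let $M_n$ bound the ask prices at $\rho_n$. By (4.7) and (4.9),
$$0\le\Lambda(1_Be_0)\le\frac n{x_0}\Lambda(1_B\varphi_{\rho_n-}),\qquad0\le\Lambda(1_Be_i)\le M_n\Lambda(1_Be_0).$$
In view of (4.10), each $B\mapsto\Lambda(1_Be_i)$ is a finite measure on $\mathscr F_{\rho_n}$ which is absolutely continuous with respect to $P$. As $\Lambda$ is positive by (4.9), it has a nonnegative integrable density $Z^{(n)}$ on $L^\infty(\mathscr F_{\rho_n};\mathbb R^{d+1})$.

These densities satisfy $E(Z^{(n+1)}|\mathscr F_{\rho_n})=Z^{(n)}$. Setting $Z_t:=E(Z^{(n)}|\mathscr F_t)$ on $[0,\rho_n]$ therefore defines a nonnegative càdlàg local martingale, and $\Lambda(\xi)=E(Z_\sigma\cdot\xi)$ for $\sigma,\xi$ as in Step 2. In particular, $E(Z_0\cdot\eta)=y$. The bid-ask bounds follow from (4.9), applied to $1_B(e_i-\underline S^i_\sigma e_0)$ and $1_B(\overline S^i_\sigma e_0-e_i)$ with $B\in\mathscr F_\sigma$.

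**Step 4.** Let $h$ be optional with $|h|\le1_{[0,\rho_n]}$, and put $\zeta:=e_0\int_{[0,\cdot]}hc\,dK\in\mathscr G$. For $|\varepsilon|<1$, the pair $(\varphi-\varepsilon\zeta,(1+\varepsilon h)c)$ is feasible for $\Phi(\varepsilon\zeta)$. By (4.8) and optional projection,
$$\int hYc\,dm=E\Big(Z^0_{\rho_n}\int hc\,dK\Big)=\int hZ^0c\,dm.$$
Since $c>0$, we obtain $Z^0=Y>0$ $m$-a.e. A nonnegative supermartingale stays at $0$ once it or its left limit vanishes. As $K$ has unbounded support, this a.s. never happens to $Z^0$. ∎

We can now state the main result.

**Theorem 4.6.** *Consider a continuous market as in Section 2 and an investor, so that (4.1) holds. Assume one of the following:*

1. *$d$ is arbitrary and $S$ satisfies (NUA);*
2. *$d=1$, $S$ satisfies (IR) and $K$ has support $[0,\infty)$;*
3. *$d=1$ and $S$ satisfies (TWC).*

*Then an optimal pair $(\varphi,c)$ and a shadow price process $\widetilde S$ exist. The liquidation value $V(\varphi)$ is strictly positive at all times. The same holdings and consumption are optimal for $\widetilde S$, with wealth $\widetilde V$. Stock $i$ is bought only on $\{\widetilde S^i=\overline S^i\}$ and sold only on $\{\widetilde S^i=\underline S^i\}$. Finally, $U'(c)$ agrees $m$-a.e. with a strictly positive local martingale $Z^0$ such that $Z^0\widetilde S$ is a local martingale.*

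*Proof.* Take an optimal pair from Proposition 4.2 and let $\tau:=\inf\{t:V_t=0\}$. By right continuity, $V_\tau=0$ on $\{\tau<\infty\}$. We show that this event is null.

In case 1, this follows from Lemma 4.3 and (4.4).

In case 2, $C$ is strictly increasing. On $\{\tau<\infty\}$, (4.6) then gives $S_t\ne S_\tau$ for all $t>\tau$ close to $\tau$. This is excluded by (IR).

In case 3, let $\tau':=\inf\{t>\tau:S_t\ne S_\tau\}$. By (4.5), $V=0$ and $C$ is constant on $[\tau,\tau']$. Hence $\tau'<\infty$ on $\{\tau<\infty\}$ by (4.4). By (4.6) at $\tau'$, the price leaves $S_{\tau'}$ in one direction only. This is excluded by (TWC).

Thus Lemma 4.5 applies, and $\widetilde S^i:=Z^i/Z^0$ defines a semimartingale within the spread. Consider any process
$$X=\eta^0+\sum_i\eta^i\widetilde S^i_0+\int_0^\cdot\vartheta\,d\widetilde S-\Gamma\ge0,$$
where $\Gamma$ is increasing, adapted, càdlàg and null at $0-$. Integration by parts gives
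$$Z^0X+\int_{[0,\cdot]}Z^0\,d\Gamma=Z_0\cdot\eta+\int_0^\cdot(X_--\vartheta\cdot\widetilde S_-,\ \vartheta)\,dZ.$$
A stochastic integral with respect to a local martingale is a local martingale if it is bounded below by an integrable random variable [2]. The left-hand side is therefore a nonnegative supermartingale, and
$$E\Big(\int Z^0\,d\Gamma\Big)\le y.\tag{4.11}$$
For a pair $(\vartheta,\kappa)$ admissible for $\widetilde S$, this reads $\int Y\kappa\,dm\le\int Yc\,dm$. Since $U(\kappa)\le U(c)+Y(\kappa-c)$, we get $J(\kappa)\le J(c)$. So $\widetilde S$ is a shadow price process.

Finally, apply (4.11) to $X=\widetilde V$ and $\Gamma=C+A$, with $A$ from (3.1). As $E(\int Z^0dC)=y$, it follows that $A=0$. This gives the remaining assertions. ∎

For terminal wealth, case 3 recovers Theorem 2.3 of [8]. For logarithmic utility, every shadow price obeys the usual frictionless consumption rule. We include the proof because Section 6 needs the rule without any no-arbitrage assumption on $\widetilde S$.

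**Lemma 4.7.** *Consider an investor for whom $K$ is Lebesgue measure on $(0,\infty)$, possibly with an atom at $0$, and $U_t(x)=w_t\log(x/v_t)$, where $v,w>0$ are optional and $\int w\,dm<\infty$. Let $\widetilde S$ be any shadow price process and $X$ the wealth (3.1) of an optimal pair. Then*
$$w_tX_t=c_t\,E\Big(\int_t^\infty w_s\,ds\,\Big|\,\mathscr F_t\Big)\qquad P\otimes dt\text{-a.e.}$$

*Proof.* Let $g$ be optional with $|g|(c+X)\le c$ and $|g|\le1_{(0,n]}$ for some $n$. Put $F:=1+\varepsilon\int_0^\cdot g_s\,ds$. Multiply the stock holdings by $F$ and consume at rate $Fc-\varepsilon gX$. For small $|\varepsilon|$ this is admissible for $\widetilde S$, with wealth $FX$. Since $c$ is optimal for $\widetilde S$, the derivative of the utility at $\varepsilon=0$ vanishes. By Fubini's theorem,
$$E\Big(\int_0^\infty g_t\Big(\int_t^\infty w_s\,ds-\frac{w_tX_t}{c_t}\Big)dt\Big)=0.$$
As $g$ is arbitrary, the claim follows. ∎

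**Remark 4.8.** In the situation of Theorem 4.6 with criterion (2.2), Lemma 4.7 gives $c=\delta\widetilde V$ and $Z^0_t=e^{-\delta t}/(\delta\widetilde V_t)$. Suppose in addition that every local martingale is an integral with respect to a multidimensional Brownian motion $W$. Then $\widetilde S$ is an Itô process, say $d\widetilde S^i/\widetilde S^i=\widetilde\mu^i\,dt+\widetilde\sigma^i\,dW$. Since $Z^0$ and $Z^0\widetilde S$ have no drift, Itô's formula yields Merton's rule
$$\widetilde\mu=\widetilde\sigma\widetilde\sigma^\top\widetilde\pi,\qquad\widetilde\pi^i:=\varphi^i\widetilde S^i/\widetilde V.$$
These parts of the ansatz of [15] thus hold in any dimension. In the model of [15], we have $\varphi^1>0$, and the identity $\widetilde S=(c/\delta-\varphi^0)/\varphi^1$ shows that our process is the one constructed there.

## 5. Semimartingale and fractional models

**Proposition 5.1.** *Suppose there is a local martingale deflator, that is, a strictly positive local martingale $D$ such that $DS$ is a local martingale. Then (NUA) holds. This covers*
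$$dS^i_t=S^i_t(\mu^i_t\,dt+\sigma^i_t\,dW_t),\qquad\mu=\sigma\theta,\qquad\int_0^t|\theta_s|^2ds<\infty,\tag{5.1}$$
*for a multidimensional Brownian motion $W$ and predictable coefficients.*

*Proof.* We have $G(\vartheta)=\int\vartheta_-\,dS$, so $DG(\vartheta)$ is a local martingale starting at $0$. If it is nonnegative, it vanishes. For (5.1), take $D=\mathscr E(-\int\theta\,dW)$. ∎

For the fractional model, let $(W_t)_{t\in\mathbb R}$ be a $d$-dimensional two-sided Brownian motion with positive definite covariance matrix $\Sigma$. Assume that $(W_t)_{t\le0}$ is $\mathscr F_0$-measurable and that $(W_t)_{t\ge0}$ is an $(\mathscr F_t)$-Brownian motion. For $H_1,\dots,H_d\in(0,1)$, let
$$B^i_t:=\int_{-\infty}^t\big((t-s)^{H_i-1/2}-(-s)_+^{H_i-1/2}\big)\,dW^i_s,\qquad S^i:=\exp(a^i+B^i),\tag{5.2}$$
where $a$ is adapted with locally Lipschitz paths and $a_0$ is bounded. Each $B^i$ is a multiple of a fractional Brownian motion, and we take its continuous version.

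Peyre's theorem [18] gives (TWC) for a single component. We need all components to move in prescribed directions at the same time, by amounts comparable to their oscillations. Like [18], we separate the effect of the past from the innovation and examine many scales.

**Proposition 5.2.** *The model (5.2) satisfies (NUA).*

*Proof.* For a continuous $\mathbb R^d$-valued path $x$, write
$$\|x\|_k:=\sum_i2^{kH_i}\sup_{0\le r\le2^{-k}}|x^i_r|.$$

**Step 1.** We show that a.s., simultaneously for all $t\ge0$,
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\|B_{t+\cdot}-B_t\|_k<\infty.\tag{5.3}$$
It suffices to treat one standard fractional Brownian motion with index $H$. Denote the sum by $F_n(t)$. By scaling, $E(F_n(t))=nE(\|B\|_0)$. Moreover, $F_n(t)$ is the supremum of the centered Gaussian variables $\sum_{k\le n}\pm2^{kH}(B_{t+r_k}-B_t)$ over all signs and all $r_k\in[0,2^{-k}]$.

Let $\beta:=H\wedge(1-H)$. The covariance formula gives $0\le E(B_rB_s)\le2r^{H+\beta}s^{H-\beta}$ for $0<r\le s$. The above Gaussian variables thus have variance at most $2\sum_{j,k\le n}2^{-\beta|j-k|}\le M_1n$.

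The Borell–TIS inequality ([1], Theorem 2.1.1) now gives $P(F_n(t)>E(F_n(t))+x)\le\exp(-x^2/(2M_1n))$. Hence $P(F_n(t)>M_2n)\le16^{-n}$ for a suitable constant $M_2$. By Borel–Cantelli, for all large $n$ we have $F_n\le M_2n$ on $8^{-n}\mathbb Z\cap[0,n]$. The paths are locally $H/2$-Hölder, so moving a fixed $t$ to the nearest grid point changes $F_n(t)$ by $O(n2^{nH}8^{-nH/2})=o(1)$. This proves (5.3).

**Step 2.** Let $\tau$ be a bounded stopping time and $\widehat W:=W_{\tau+\cdot}-W_\tau$, which is independent of $\mathscr F_\tau$. With $\alpha_i:=H_i-1/2$, write
$$B_{\tau+\cdot}-B_\tau=D+R,\qquad R^i_r:=\int_0^r(r-s)^{\alpha_i}\,d\widehat W^i_s.$$
Then $D$ is $\mathscr F_\tau$-measurable. For deterministic $\tau$, this is clear from (5.2). The pathwise formula
$$R^i_r=r^{\alpha_i}\widehat W^i_r-\alpha_i\int_0^r(r-s)^{\alpha_i-1}(\widehat W^i_r-\widehat W^i_s)\,ds$$
shows that $R$ and $D$ are jointly continuous in $r$ and the starting time. The general case follows by approximating $\tau$ from above by discrete stopping times.

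By scaling, $E(\|R\|_k)=E(\|R\|_0)<\infty$. Fatou's lemma gives $\liminf_nn^{-1}\sum_{k\le n}\|R\|_k<\infty$ a.s. Together with (5.3), this implies
$$\liminf_{k\to\infty}\|D\|_k<\infty\quad\text{a.s.}$$

**Step 3.** Fix signs $\epsilon\in\{-1,1\}^d$ and condition on $\mathscr F_\tau$. We may then regard $D$ as deterministic, with $\|D\|_k\le M_3$ for all $k$ in an infinite set $I$.

The Gaussian vector $R_1$ is nondegenerate, since for $z\ne0$
$$\operatorname{Var}(z\cdot R_1)=\int_0^1\sum_{i,j}z_is^{\alpha_i}\Sigma_{ij}z_js^{\alpha_j}\,ds>0.$$
For large $M_4$, the events
$$E_k:=\{\epsilon_i2^{kH_i}R^i_{2^{-k}}\le-M_3-1\text{ for all }i,\ \|R\|_k\le M_4\}$$
therefore have positive probability, which by scaling does not depend on $k$. So with positive probability, $E_k$ occurs for infinitely many $k\in I$. This event lies in the germ $\sigma$-field of $\widehat W$ at $0$, and it has probability one by Blumenthal's law.

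The Lipschitz term in (5.2) is of smaller order than $r^{H_i}$. We conclude that a.s., for every $\epsilon$, there are $M<\infty$ and arbitrarily small $r>0$ such that, for all $i$,
$$\epsilon_i(S^i_{\tau+r}-S^i_\tau)\le-\tfrac12S^i_\tau r^{H_i},\qquad\sup_{s\le r}|S^i_{\tau+s}-S^i_\tau|\le MS^i_\tau r^{H_i}.$$

**Step 4.** Let $\vartheta$ be an unwinding strategy starting at $\tau$, and choose $\epsilon$ with $\epsilon_i\vartheta^i_\tau\ge0$. For $r$ as in Step 3, (3.2) gives
$$G_{\tau+r}(\vartheta)\le\sum_iS^i_\tau r^{H_i}\big(-\tfrac12|\vartheta^i_{\tau+r}|+M|\vartheta^i_{\tau+r}-\vartheta^i_\tau|\big).$$
The summands with $\vartheta^i_\tau=0$ vanish. The others are negative for small $r$, by right continuity. Hence $G(\vartheta)\ge0$ forces $\vartheta=0$. ∎

**Corollary 5.3.** *Let $d\ge1$. Let $S$ be given by (5.1) with bounded $\mu,\sigma$, or by (5.2) with a deterministic Lipschitz constant for $a$. Let $K(dt)=dt$ and $\delta>0$, and let the costs and the strictly solvent endowment be as in Section 2. Then the conclusions of Theorem 4.6 hold for $U_t(x)=e^{-\delta t}\log x$, and for $U_t(x)=e^{-\delta t}x^p/p$ with $p<0$. For $0<p<1$, they hold whenever $u(1)<\infty$.*

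*Proof.* We only have to show that $u(1)$ is finite. The rate $c_t=x_0\varepsilon e^{-\varepsilon t}$ with small $\varepsilon$ gives $u(1)>-\infty$, and $u(1)\le0$ if $p<0$. It remains to bound logarithmic utility from above.

For small $\alpha>0$, let $\xi_j$ be the $\alpha$-Hölder constant of $\log S$ on $[j,j+1]$. Kolmogorov's criterion gives $\sup_jE(\xi_j^{1/\alpha})<\infty$. Since $N_{j+1}-N_j\le1+(\xi_j/\gamma)^{1/\alpha}$, we have $E(N_j)=O(j)$. By Jensen's inequality and Lemma 4.1,
$$u(1)\le\sum_{j\ge0}e^{-\delta j}E\big(\log(1+3^{N_{j+1}}b)\big)<\infty.\qquad∎$$

The same estimate applies to $S=e^{|W|}$. By case 2 of Theorem 4.6, criterion (2.2) admits a shadow price in this model too, although (TWC) fails.

## 6. Necessity of the conditions

Let $\tau$ be a bounded stopping time, $B\in\mathscr F_\tau$ an event of positive probability on which $\log S_\tau$ is bounded, and $T$ a stopping time of $(\mathscr F_{\tau+t})$. We call $(S_{\tau+(t\wedge T)})_{t\ge0}$, with this filtration and the measure $P(\cdot|B)$, a *submarket*. Condition (IR) passes to submarkets.

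**Theorem 6.1.** *For $d=1$ and any fixed costs as in Section 2, the following are equivalent.*

1. *$S$ satisfies (IR).*
2. *In every submarket, every investor whose clock has support $[0,\infty)$ has a shadow price process.*
3. *In every submarket, every investor with weighted logarithmic utility as in Lemma 4.7 has a shadow price process.*

*Proof.* Theorem 4.6 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose (IR) fails. After passing to a submarket, either $S_t>S_0$ for all small $t>0$ a.s., or $S_t<S_0$ for all small $t>0$ a.s. In the first case, set
$$R:=\underline S-\underline S_0,\qquad\eta:=(1-\underline S_0,1).$$
The second case is symmetric, with $R:=\overline S_0-\overline S$, $\eta:=(1+\overline S_0,-1)$ and the roles of sales and purchases exchanged.

**Step 1.** Let $r_n$ be the minimum of $R$ on $[2^{-n-1},2^{-n}]$. It is a.s. positive for large $n$. Choose $\varepsilon_n$ strictly decreasing to $0$ with $P(0<r_n\le2\varepsilon_n)\le2^{-n}$. Let $f$ be the piecewise linear function on $[0,1]$ with $f(0)=0$ and $f(2^{-n})=\varepsilon_n$. By Borel–Cantelli,
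$$T':=1\wedge\inf\{t>0:R_t\le2f(t)\text{ or }R_t\ge\overline S_0-\underline S_0\}>0\quad\text{a.s.}$$
As $R$ is bounded and continuous on $[0,T']$, some stopping time $T\le T'$ maximizes $E(R_T)$. We have $T>0$ a.s., since otherwise replacing $T$ by $T'$ on $\{T=0\}$ would be better.

Stop the price at $T$. The constant $\overline S_0$ then lies in the spread at all times.

**Step 2.** Let $K$ be Lebesgue measure plus a unit atom at $0$. Define
$$c_0:=1,\qquad c_t:=f'(t+)\quad(0<t<T),\qquad c_t:=(R_T-f(T))e^{T-t}\quad(t\ge T).$$
This rate is strictly positive, and $\int_0^\infty c_t\,dt=R_T$. It is financed by holding the share until $T$ and selling it then. This is admissible because $V_t=R_t-f(t)\ge0$ on $[0,T]$. Put $U_t(x):=w_t\log(x/c_t)$, with $w_0:=2$ and $w_t:=c_t$ for $t>0$.

Let $(\psi,\kappa)$ be admissible. Solvency at time $0$ gives $\kappa_0\le1$. As in the proof of (4.5), all trades other than the sale of the first share have nonpositive net proceeds. With $\sigma_s:=T\wedge\inf\{t:\psi^\downarrow_t\ge s\}$, we obtain
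$$\kappa_0+\int_0^\infty\kappa_t\,dt\le1+\int_0^1R_{\sigma_s}\,ds.$$
By the choice of $T$, the right-hand side has expectation at most $1+E(R_T)$. Using $\log x\le x-1$, we get
$$J(\kappa)\le E\Big(2\kappa_0+\int_0^\infty\kappa_t\,dt\Big)-2-E(R_T)\le0=J(c).$$
Thus $c$ is optimal, and $u(a)=(2+E(R_T))\log a$ satisfies (4.1).

**Step 3.** Suppose a shadow price exists. Lemma 4.7 gives $X_t=E(\int_t^\infty c_s\,ds|\mathscr F_t)$ a.e., so $X_0=E(R_T|\mathscr F_0)$ by right continuity. In the frictionless market, consume an additional $\varepsilon X_0$ at time $0$ and multiply all later holdings and consumption by $1-\varepsilon$. The resulting utility is
$$2E(\log(1+\varepsilon X_0))+E(R_T)\log(1-\varepsilon)=\varepsilon E(R_T)+o(\varepsilon).$$
For small $\varepsilon$ this exceeds $u(1)=0$, a contradiction. ∎

With two stocks, gradual sales of one can keep the investor solvent while the other is held. Condition (TWC) does not detect this.

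**Proposition 6.2.** *Let $d=2$ and fix any costs as in Section 2. There are a bounded Itô process $S$ satisfying (TWC) and a deterministic, strictly solvent endowment such that criterion (2.2) with $\delta=1$ has finite value but no shadow price process.*

*Proof.* **Step 1: the market.** Under a measure $Q$, let $W,B$ vanish on $[0,1]$ and be independent standard Brownian motions afterwards. We use their augmented filtration, so $\mathscr F_1$ is trivial. Put $a_t:=1-((t-1)^+\wedge1)^{1/4}$ and
$$M_t:=2+W_{t\wedge\theta},\qquad dF_t=a_t\,dM_t-F_t\,dt\quad(t\ge1),\qquad F_1=1,$$
where $\theta:=2\wedge\inf\{t>1:|W_t|=1\text{ or }F_t\notin(1/2,2)\}$. Then $0<F\le2$. The process $(e^{t-1}F_t)_{t\ge1}$ is a $Q$-martingale with values in $[1/2,2e]$. Let $P\sim Q$ have this density process.

For $t\ge1$, let $R$ be the process $(t-1)e^{B_t}$, stopped at the first time $T$ at which it reaches $1$. Define $S$ through its bid prices, which are constant on $[0,1]$ and given for $t\ge1$ by
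$$\underline S^1:=p-(1-R)F,\qquad\underline S^2:=M.$$
Here the constant $p>2$ is so large that $\underline S^1\le p\le\overline S^1$.

**Step 2: two-way crossing.** We may work under $Q$. The second stock is a martingale. The first is constant after $T$, and before $T$ the coefficient of $dB$ in $d\underline S^1$ is $RF>0$. So on each interval $[1+\varepsilon,\infty)$ the model has the form (5.1). Proposition 5.1 and Remark 3.3 give (TWC) on $\{\tau>1\}$.

Since $\mathscr F_1$ is trivial and $S$ is constant on $[0,1]$, it remains to treat $\tau=1$ and deterministic $h\ne0$. As $t\downarrow1$,
$$h\cdot(\underline S_t-\underline S_1)=(h^2-h^1)W_t+h^1\int_1^t(s-1)^{1/4}\,dW_s+O(t-1).$$
The integral is a Brownian motion at time $\frac23(t-1)^{3/2}$. Apply the law of the iterated logarithm to the first term if $h^1\ne h^2$, and to the second otherwise. In both cases the expression takes both signs arbitrarily soon after time $1$.

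**Step 3: the optimum.** Let $\eta:=(-p,1,1)$, so $L_0(\eta)=1$. Take $\varphi^1:=1_{[0,T)}$, $\varphi^2:=a$ and
$$c_t:=\frac{e^{-t}}{1-e^{-1}}\quad(t<1),\qquad c_t:=F_t\quad(t\ge1),$$
and define $\varphi^0$ by equality in (2.1). On $[0,1]$ the liquidation value decreases from $1$ to $0$. For $t\ge1$ we have $\varphi^0+p\varphi^1+M\varphi^2=F$, hence $V=RF\ge0$. So the pair is admissible. Its utility is finite because $t+\log c_t$ is bounded.

Let $(\psi,\kappa)$ be admissible. Since prices are constant on $[0,1]$, we have $\int_0^1\kappa_t\,dt\le1$. Since $(p,M)$ is a $Q$-martingale within the spread, (3.1) gives $\int_0^t\kappa_s\,ds\le2+\int_0^t\psi^2_-\,dM$, and hence $E_Q(\int_0^\infty\kappa_t\,dt)\le2$. Consequently,
$$E_P\Big(\int_0^\infty e^{-t}\frac{\kappa_t}{c_t}\,dt\Big)=\Big(1-\frac2e\Big)\int_0^1\kappa_t\,dt+\frac1eE_Q\Big(\int_0^\infty\kappa_t\,dt\Big)\le1.$$
By $\log x\le x-1$, the rate $c$ is optimal.

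**Step 4: nonexistence.** If $\widetilde S$ were a shadow price, Lemma 4.7 and right continuity would give $X=c$. Then
$$\Delta\widetilde S^1_1+\Delta\widetilde S^2_1=\Delta X_1=1-\frac1{e-1}>0.$$
Holding one more share of each stock at the single instant $t=1$ would earn a sure profit. Consuming it would give a utility above $u(1)$, a contradiction. ∎

**Remark 6.3.** For $d\ge2$ and strictly solvent endowments, we do not claim that (NUA) is necessary. It becomes necessary in every dimension if one also asks for shadow prices, in all submarkets, for endowments with $L_0(\eta)=0$ that can finance nonzero consumption. Under (NUA) there are no such endowments, by Lemma 4.3.

Suppose conversely that $\vartheta$ violates (NUA). Pass to a submarket beginning at its starting time, in which $\vartheta$ and $N$ are bounded, the price is stopped at a bounded time $T$, and $P(G_T(\vartheta)>0)>0$. Hold $\vartheta^i/(1-\underline\lambda_i)$ shares if $\vartheta^i_0\ge0$ and $\vartheta^i/(1+\overline\lambda_i)$ shares otherwise. Choose the initial cash such that $L_0(\eta)=0$. Without consumption, the liquidation value is then $G(\vartheta)$.

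Take $U(x)=\sqrt x$, and let $K$ be $e^{-t}dt$ plus a unit atom at $0$. The value $v$ is positive. It is finite by Lemma 4.1, whose proof does not use strict solvency. No admissible pair consumes at time $0$.

Let $x\ge0$ be the initial wealth for any frictionless price within the spread. If $x=0$ a.s., every pair can be doubled, so the frictionless value is at least $\sqrt2\,v$. Otherwise, consuming $\varepsilon x$ at time $0$ and scaling the rest by $1-\varepsilon$ shows that it is at least $\sqrt\varepsilon\,E(\sqrt x)+\sqrt{1-\varepsilon}\,v$. This exceeds $v$ for small $\varepsilon$. Hence no shadow price exists.
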